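# SEQUENTIAL AGE REPLACEMENT FOR DISTRIBUTIONS WITH INCREASING FAILURE RATE: OPTIMAL RATES AND THE PRICE OF CENSORING

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Prakasa Rao [15] showed that the maximum likelihood estimator (MLE) of an increasing failure rate $r$ has an error of order $n^{-1/3}$ at an age where $r$ and $r'$ are positive. A principal use of such an estimate is to decide when a working unit should be replaced, since the best age is the one at which $r$ crosses a certain level [2]. But acting on the estimate destroys the complete sample on which the theory rests. A unit withdrawn at age $a$ gives no observation beyond $a$, and it is costly to keep a unit longer in order to learn.

We study the cost of learning the replacement age when the life distribution $F$ is known only to be continuous with increasing failure rate (IFR). Each replacement costs a known amount $c>0$, and a failure costs 1 in addition. Let $\Delta(a)$ be the expected excess cost of using the age $a$ for one unit. If a policy uses the ages $A_1,A_2,\dots$, its regret is $R_n(F)=\sum_{i\le n}E\Delta(A_i)$. With $X$ distributed as $F$, let $\delta(n)$ be the positive root of

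$$n\delta^2=\delta+P[\Delta(X)\le\delta].$$

We call $F$ *regular* if it satisfies the conditions of [15] at the optimal age $\xi$. That is, $0<F(\xi)<1$ and $r$ has a positive derivative at $\xi$. The results are as follows.

(a) A single policy satisfies $E\Delta(A_n)\le C\delta(n)$ for every $n$ and every continuous IFR distribution, with $C$ depending only on $c$ (Theorem 5.2). Its regret is $O(n^{1/2})$ uniformly, $O(n^{1/3})$ at each regular $F$, and $O(\log n)$ when $r$ jumps across the critical level.

(b) At every such $F$, $\delta(n)$ is the order of the local minimax risk for rules that observe $n$ *complete* lifetimes (Theorem 6.1). In this sense censoring costs only a constant factor.

(c) Censoring does make any improvement expensive. Suppose that a policy has regret at most $\rho$ at a single regular $F$, where $\rho$ lies between a large constant and a small multiple of $n^{1/3}$. Then its regret at some other IFR distribution is at least of order $n^{2/3}/\rho$ (Theorem 7.1). Thus a policy with the minimax order $n^{1/2}$ has regret at least of order $n^{1/6}$ at *every* regular distribution, including every Weibull distribution with shape parameter above 1. There is no such obstruction when lifetimes are observed completely.

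(d) If the horizon $n$ is known, the exponents in (c) are attained for $\rho=n^\gamma$, $0<\gamma\le\frac16$, up to an arbitrarily small power of $n$ (Theorem 8.1). In particular, one policy has regret $O(n^{1/2+\varepsilon})$ uniformly, and $O(n^{1/6+\varepsilon})$ at each regular $F$ whose failure rate has three continuous derivatives near $\xi$ (Theorem 8.2).

The constants are large, and we have not tried to make them practical.

For complete samples, Arunkumar [1] found the cube root asymptotics of the empirical replacement age, and Bergman [4] obtained this age from the total time on test plot. Bather [3] gave a sequential policy whose average cost converges to the optimum. Frees and Ruppert [9] proved asymptotic normality for a stochastic approximation scheme under smoothness assumptions, which permit rates faster than the cube root. Result (c) shows what a gain in regret of this kind must cost elsewhere. Recent work treats block replacement [10], maintenance from degradation data [14], and replacement based on an IFR fit to inspection data [7]. Square root regret, up to logarithms, is known for a similarly censored auction problem [6]. We know of no earlier determination of the attainable order at each IFR distribution, or of the exponents in (c) and (d).

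Several ideas come from other problems. Benchmarks attached to an individual convex function appear in [5] and [18]. The empirical fixed point in Section 3 is of the kind used by Koltchinskii [11]. The device of retracing earlier decisions comes from noisy binary search [8]. Trade-offs between regrets at different distributions occur for bandits in [12] and [13].

Section 2 contains definitions, and Section 3 describes the policy. One stage of it is studied in Section 4. Results (a) to (d) are proved in Sections 5 to 8.

**2. Definitions and properties of the excess cost.** Let $\mathscr F$ be the class of continuous distribution functions on $(0,\infty)$ for which $S(a)=1-F(a)=\exp(-\int_0^a r)$ with $r$ nondecreasing. Such a distribution has finite mean and satisfies $S(a+y)\le S(a)S(y)$. For $0<a\le\infty$ put

$$\mu(a)=\int_0^aS,\qquad \lambda(a)=\frac{c+F(a)}{\mu(a)},\qquad \theta=\min_a\lambda(a).$$

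Here $\lambda(a)$ is the long run cost per unit time of replacing at age $a$ or at failure. Let $\xi\in(0,\infty]$ be its largest minimizer. The excess cost is

$$\Delta(a)=c+F(a)-\theta\mu(a).$$

It satisfies $0\le\Delta\le1+c$ and $\Delta'=(r-\theta)S$ almost everywhere. A subscript $G$ will mark the same quantities for another distribution $G$. Until Section 7, $C$ denotes constants depending only on $c$, and $C_q$ denotes constants depending also on $q$.

The lifetimes $X_i$ are independent with distribution $F$. A policy chooses $A_i$ from the earlier observations, possibly with independent randomization. It then observes the service time $T_i=\min(X_i,A_i)$ and the cost $Y_i=c+1\{X_i<A_i\}$. Given the past and $A_i$, the mean of $Y_i-\theta T_i$ is $\Delta(A_i)$. Hence $R_n$ is the expected cost in excess of the optimal charge $\theta$ per unit of service time.

As a function of $\mu(a)$, $F(a)$ is convex with slope $r$. As a function of $F(a)\in(0,1)$, $\mu(a)$ is concave with slope $1/r$. The sublevel sets of $\lambda$ are therefore intervals, and $\xi_b=\min(\xi,b)$ minimizes $\lambda$ on $(0,b]$. For the problem restricted to $[0,b]$ define

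$$\theta_b=\lambda(\xi_b),\qquad \Delta_b=c+F-\theta_b\mu,\qquad w_b(y)=P[X\le b,\ \Delta_b(X)\le y].$$

Note that $\theta_b\mu(b)\le1+c$. For real $t>0$, let $\delta_b(t)$ be the positive root of $ty^2=y+w_b(y)$. We omit the subscript when $b=\infty$.

LEMMA 2.1. *The function $w_b(y)/y$ is nonincreasing. The root $\delta_b(t)$ is unique, and for $y>0$ we have $ty^2\le y+w_b(y)$ if and only if $y\le\delta_b(t)$. For $L\ge1$ and $a\le b$,*

$$t^{-1}\le\delta_b(t)\le t^{-1}+t^{-1/2},\qquad L^{1/2}\delta_b(t)\le\delta_b(t/L)\le L\delta_b(t),\tag{2.1}$$

$$\Delta(a)\le\Delta_b(a)+\Delta(\xi_b),\qquad \delta_b(t)\le\Delta(\xi_b)+2\delta(t).\tag{2.2}$$

PROOF. If $F(b)=0$, then $w_b=0$. Otherwise $\Delta_b\circ F^{-1}$ extends to a nonnegative continuous convex function on $[0,F(b)]$ that vanishes at $F(\xi_b)$. The length $w_b(y)$ of its sublevel set is concave on $[0,\infty)$. Writing the equation as $ty=1+w_b(y)/y$ gives the first assertions. Then (2.1) follows because $0\le w_b\le1$, $w_b$ is nondecreasing, and $w_b(y)/y$ is nonincreasing.

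The difference $\Delta(a)-\Delta_b(a)=(\theta_b-\theta)\mu(a)$ is zero if $b\ge\xi$, and is at most $\Delta(b)$ otherwise. This proves the first part of (2.2). If $y=\delta_b(t)\ge\Delta(\xi_b)$, it follows that $ty^2\le y+w(2y)\le2\{y+w(y)\}$. Hence $y\le\delta(t/2)\le2\delta(t)$. ∎

REMARK. If $F$ is regular, then $r(\xi)=\theta$ and $\Delta(a)\sim\frac12S(\xi)r'(\xi)(a-\xi)^2$ as $a\to\xi$. Consequently

$$\delta(n)\sim2\{\theta^2S(\xi)/r'(\xi)\}^{1/3}n^{-2/3}.$$

If $r(\xi-)<\theta<r(\xi+)$, then $w(y)=O(y)$ and $\delta(n)$ is of order $1/n$. If $r=0$ before the age $c$ and $r=1$ afterwards, then $\theta=1$, $w\equiv1$, and $\delta(n)\ge n^{-1/2}$.

We shall need two more facts. At $a=\xi_G$ we have $c+G(a)-\theta\mu_G(a)=\{c+G(a)\}(1-\theta/\theta_G)$. Thus, for $\zeta\ge0$,

$$c+G(\xi_G)-\theta\mu_G(\xi_G)\ge-\zeta\quad\text{implies}\quad\theta-\theta_G\le\theta\zeta/c.\tag{2.3}$$

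Also, the Kullback–Leibler divergence for one lifetime censored at $a$ is

$$D_a(F,G)=\int_0^a\Big\{r\log\frac r{r_G}-r+r_G\Big\}S\le\int_0^a\frac{(r-r_G)^2}{r_G}\,S,\tag{2.4}$$

where the integrands are zero wherever $r=r_G$.

**3. The policy.** Fix a positive integer $K$. Suppose that $N\ge K$ units have been run with the same replacement age $b\le\infty$. For $a\le b$ we then know

$$F_N(a)=N^{-1}\sum1\{X_i<a\},\qquad \mu_N(a)=N^{-1}\sum\min(X_i,a).$$

Put

$$\hat\theta=\min_{0<a\le b}\frac{c+F_N(a)}{\mu_N(a)},\qquad \hat\Delta=c+F_N-\hat\theta\mu_N.$$

For $b=\infty$, the MLE in [15] is the slope of the greatest convex minorant of the points $(\mu_N(a),F_N(a))$, and $\hat\Delta$ vanishes where the MLE crosses $\hat\theta$. Our policy deliberately goes beyond that age.

The function $\hat\Delta$ is lower semicontinuous with minimum 0. For $y>0$, let $s_y$ and $t_y$ be the least and greatest points of $\{a\in[0,b]:\hat\Delta(a)\le y\}$. Define

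$$\hat w(y)=F_N(t_y)-F_N(s_y),\qquad \hat\delta=\sup\{y:(N/K)y^2\le y+\hat w(y)\},\qquad b'=t_{\hat\delta}.$$

The policy $\pi_K$ keeps a list of ages, which at first has the single entry $\infty$. At stage $k=0,1,\dots$ it runs $K64^k$ new units, using the last entry $b$ of the list as replacement age. It computes $b'$ from these units alone.

- If $b'<b$ or $b=\infty$, it appends $b'$ to the list.
- If $b'=b<\infty$, it deletes the last entry.

Thus a finite age is abandoned, in favour of a larger one used earlier, when the new data fail to show that it exceeds the optimum.

**4. Some results for a single stage.** In this section $b$ and $N$ are fixed.

LEMMA 4.1. *Let $I$ range over a nested family of intervals that have a common end point and are contained in an interval $I_0\subset[0,b]$. Let $U_i(I)$ be either $1\{X_i\in I\}$ or $\theta_b\int_I1\{X_i>y\}\,dy$. If $EU_1(I_0)\le\sigma$ and $N\sigma\ge1$, then for every positive integer $q$,*

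$$E\sup_I\Big|N^{-1}\sum_iU_i(I)-EU_1(I)\Big|^{2q}\le C_q(\sigma/N)^q.$$

PROOF. Put $V_i=U_i(I_0)$. If $0\le f\le g$, then $\int(g-f)^2dQ\le\int g^2dQ-\int f^2dQ$ for every measure $Q$. Our family of functions is totally ordered, so it is covered by $1+\eta^{-2}$ balls of radius $\eta\|V_1\|$ in $L_2(Q)$. Its uniform entropy integral is therefore bounded by an absolute constant. For such a family, the maximal inequality of [17, Theorem 2.14.1] bounds the expectation in the lemma by $C_qN^{-2q}E(\sum V_i^2)^q$.

We claim that

$$EV_1^k\le k!\,(1+c)^{k-1}EV_1.\tag{4.1}$$

This is clear for indicators. In the other case let $V(y)$ be the part of $V_1$ accumulated after age $y$. Then $V_1^k=k\theta_b\int_{I_0}1\{X_1>y\}V(y)^{k-1}dy$. The inequality $S(y+u)\le S(y)S(u)$ gives $E[V(y)\mid X_1>y]\le\theta_b\mu(b)\le1+c$. The same identity applied to $V(y)$ gives, by induction, $E[V(y)^k\mid X_1>y]\le k!(1+c)^k$. This proves (4.1).

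Expanding the power and using $N\sigma\ge1$, we get $E(\sum V_i^2)^q\le C_q(N\sigma)^q$. ∎

For $1\le x\le N$ put

$$d=\delta_b(N/x),\qquad v(a)=\max\{\Delta_b(a),d\},$$

$$p(a)=|F(a)-F(\xi_b)|,\qquad m(a)=\theta_b|\mu(a)-\mu(\xi_b)|.$$

Define $p_N$ and $m_N$ in the same way from $F_N$ and $\mu_N$. With $\varepsilon_0=1/\{50(1+c)^{1/2}\}$, let $\mathscr E_x$ be the event that, throughout $[0,b]$,

$$|p_N-p|+|m_N-m|\le\varepsilon_0v,\tag{4.2}$$

$$|F_N-F|+\theta_b|\mu_N-\mu|\le c\,\varepsilon_0(x/N)^{1/2}.\tag{4.3}$$

LEMMA 4.2. *For every positive integer $q$, $P[\mathscr E_x]\ge1-C_qx^{-q}$. On $\mathscr E_x$, we have $|\hat\Delta-\Delta_b|\le v/5$ throughout $[0,b]$.*

PROOF. We have $p\le w_b(v)$ and $|p-m|=\Delta_b$. By Lemma 2.1,

$$\max(p,m)\le v+w_b(v)\le(v/d)\{d+w_b(d)\}=(N/x)\,d\,v.\tag{4.4}$$

For $j\ge0$, apply Lemma 4.1 on each side of $\xi_b$ within the interval $\{\Delta_b\le2^{j+1}d\}$. We may take $\sigma=2^{j+1}Nd^2/x$, and $N\sigma\ge1$ because $Nd\ge x$. By Markov's inequality, the probability that (4.2) fails at a point where $2^jd\le v\le2^{j+1}d$ is at most $C_q(2^jx)^{-q}$. Summing over $j$ deals with (4.2). For (4.3), apply Lemma 4.1 with $\sigma=1+c$.

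Now suppose that $\mathscr E_x$ occurs, and put $g=\varepsilon_0(x/N)^{1/2}$. By (4.3), $\theta_b\mu_N\le(1+g)(c+F_N)$ everywhere, and $\theta_b\mu_N\ge(1-g)(c+F_N)$ at $\xi_b$. Hence $|\hat\theta/\theta_b-1|\le2g$. From (4.4) and $m\le1+c$ we get $m\le\{(1+c)N/x\}^{1/2}v$. Therefore

$$|\hat\Delta(a)-\hat\Delta(\xi_b)-\Delta_b(a)|\le\varepsilon_0v+2g(m+\varepsilon_0v)\le v/10.$$

In particular $\hat\Delta(a)-\hat\Delta(\xi_b)\ge-d/10$ for all $a$. Since $\min\hat\Delta=0$, we have $0\le\hat\Delta(\xi_b)\le d/10$, and the lemma follows. ∎

LEMMA 4.3. *Let $K\le x\le N$, and suppose that $\mathscr E_x$ occurs.*

(i) *We have $\hat\delta\le5d/4$. If $\hat\Delta(a)\le\hat\delta$, then $\Delta_b(a)\le2d$. In particular $\Delta_b(b')\le2d$.*

(ii) *If $x=K$, then $\hat\delta\ge d/2$. If in addition $b'<b$, then $b'>\xi$ and $\Delta(b')\ge0.3d$.*

PROOF. Let $y\ge d$. By Lemma 4.2, the set $\{\hat\Delta\le y\}$ contains $\xi_b$ and is contained in $\{\Delta_b\le5y/4\}$. By (4.2), $\hat w(y)\le w_b(5y/4)+y/20$. Thus

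$$y+\hat w(y)\le\tfrac54\{y+w_b(y)\}\le\tfrac54(N/x)\,d\,y.$$

The right side is less than $(N/K)y^2$ when $y>5d/4$, so $\hat\delta\le5d/4$. The same inclusion with $y=5d/4$ completes (i).

For (ii), Lemma 4.2 gives $\{\Delta_b\le0.3d\}\subset\{\hat\Delta\le d/2\}$. By (4.2), $\hat w(d/2)\ge0.3w_b(d)-d/25$. Hence

$$d/2+\hat w(d/2)\ge\tfrac14\{d+w_b(d)\}=(N/K)(d/2)^2,$$

so that $\hat\delta\ge d/2$. If $b'<b$, the last inclusion shows that $\Delta_b>0.3d$ on $(b',b]$. Then $\xi_b\le b'<b$, which forces $\xi_b=\xi$ and $\Delta_b=\Delta$. Continuity gives $\Delta(b')\ge0.3d$, and so $b'>\xi$. ∎

Let $Z$ be the least of the numbers $1,2,4,\dots$ for which either $KZ>N$ or $\mathscr E_{KZ}$ occurs.

LEMMA 4.4. *We have $E[Z;Z>1]\le C/K^2$. With $C_1=2(2+c)$, it is always true that*

$$\Delta(b')\le C_1Z\{\Delta(\xi_b)+\delta(N/K)\}.\tag{4.5}$$

PROOF. By Lemma 4.2, $P[Z>2^j]\le C(K2^j)^{-2}$, which gives the first assertion. Next,

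$$\Delta_b(b')\le(2+c)\,\delta_b(N/(KZ)).$$

If $KZ\le N$, this follows from Lemma 4.3(i). Otherwise it holds because $\delta_b(N/(KZ))>1$. Now use (2.1) and (2.2). ∎

**5. The excess cost of the policy.** Let $Z_k$ be the variable $Z$ for stage $k$, and put $d_k=\delta(64^k)$. The results of Section 4 hold conditionally on the earlier stages. Call a stage *good* if $Z_k=1$, that is, if $\mathscr E_K$ occurs, and *bad* otherwise. Call an entry of the list good if it is the initial entry or was appended at a good stage.

LEMMA 5.1. *A good entry is at least $\xi$, and it is never deleted at a good stage.*

PROOF. An entry $\infty$ is never deleted. Suppose that a finite $b'$ was appended after $b$ at a good stage $j$. By Lemma 4.3(ii), $\xi<b'<b$, and so $w_{b'}\le w_b$. For $k>j$, the same lemma and (2.1) give

$$\Delta(b')\ge0.3\,\delta_b(64^j)\ge2.4\,\delta_b(64^k)>2\delta_{b'}(64^k).$$

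If $b'$ is used at a good stage $k$, the age computed at that stage has excess cost at most $2\delta_{b'}(64^k)$, by Lemma 4.3(i). It therefore differs from $b'$ and is appended. ∎

THEOREM 5.2. *There are constants $K$ and $C$, depending only on $c$, such that the policy $\pi^*=\pi_K$ satisfies*

$$E\Delta(A_n)\le C\delta(n)\qquad\text{for all }F\in\mathscr F\text{ and all }n\ge1.$$

PROOF. Regard the initial entry as having been appended at a good stage $-1$, after a fictitious good entry. Since $d_{-1}\ge1$, inequality (4.5) holds for it too, with $Z_{-1}=1$.

Let $b_k$ be the last entry at the start of stage $k$. Go back along the list to the nearest good entry strictly before it. Let $e_1,\dots,e_l=b_k$ be the entries that follow this good entry, and let $j$ be the stage at which $e_1$ was appended. We have $\Delta(\xi_b)=0$ for a good entry $b$, and $\Delta(\xi_b)\le\Delta(b)$ for every $b$. Repeated use of (4.5), followed by (2.1), gives

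$$\Delta(b_k)\le(2C_1)^ld_j\prod_{i=j}^{k-1}Z_i\le M^{k-j}d_k\prod_{i=j}^{k-1}Z_i,\qquad M=128C_1.\tag{5.1}$$

Let $\nu$ be the number of bad stages among $j,\dots,k-1$. The entries $e_1,\dots,e_{l-1}$ were appended at bad stages, so $l\le\nu+1$. Every entry deleted in this period was also appended in it, because $e_1$ is still present. By Lemma 5.1, it was either appended or deleted at a bad stage. There were thus at most $\nu$ deletions. The number of stages is $l$ plus twice the number of deletions, so $k-j\le3\nu+1$.

Multiply the right side of (5.1) by $(4M)^{3\nu+1-(k-j)}\ge1$, and then sum over all possible values of $j$. This gives

$$\Delta(b_k)\le4Md_k\sum_{j=-1}^{k-1}4^{-(k-j)}\prod_{i=j}^{k-1}Z_i(4M)^{3\cdot1\{Z_i>1\}}.$$

By Lemma 4.4, each factor in the product has conditional expectation at most $1+C(4M)^3/K^2$, given the earlier stages. Since $M$ does not depend on $K$, we can choose $K$ so that this is at most 2. We also take $K$ so large that $P[\mathscr E_K]\ge0.9$. Then $E\Delta(b_k)\le4Md_k$.

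If unit $n$ belongs to stage $k$, then $n\le2K64^k$. Hence $d_k\le\delta(n/(2K))\le2K\delta(n)$. ∎

The regret bounds in (a) follow by summation, using (2.1) and the remark in Section 2.

**6. Comparison with complete samples.** Let $\mathscr N_n(F)=\{G\in\mathscr F:D_\infty(F,G)\le1/n\}$.

THEOREM 6.1. *Let $A_n$ be the age used by $\pi^*$. For all $F\in\mathscr F$ and $n\ge1$,*

$$C^{-1}\delta_F(n)\le\inf_{\tilde A}\sup_{G\in\mathscr N_n(F)}E_G\Delta_G(\tilde A)\le\sup_{G\in\mathscr N_n(F)}E_G\Delta_G(A_n)\le C\delta_F(n).$$

*Here $\tilde A$ ranges over all rules, randomized or not, based on $n$ complete lifetimes, and $C$ depends only on $c$.*

PROOF. The middle inequality is clear. For the last one it suffices, by Theorem 5.2, to show that $\delta_G(n)\le C\delta_F(n)$ on $\mathscr N_n(F)$. For $n<K$ this follows from (2.1). For $n\ge K$, compute $\hat\delta$ from $n$ complete lifetimes. By Lemma 4.3,

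$$P_F[\hat\delta\le\tfrac54\delta_F(n/K)]\ge0.9,\qquad P_G[\hat\delta\ge\tfrac12\delta_G(n/K)]\ge0.9.$$

By Pinsker's inequality the two laws differ by at most $2^{-1/2}$ in total variation, so the two events intersect. Hence $\delta_G(n)\le\delta_G(n/K)\le\frac52K\delta_F(n)$.

For the first inequality we construct two neighbours of $F$, for one of which late replacement is costly and for the other early replacement. Put $d=\delta(Ln)$, where $L$ depends only on $c$ and is large enough that $d\le c/2$. The constants in the construction will not depend on $L$. Write $\{\Delta\le d\}=[\alpha,\beta]$, so that $\Delta(\alpha)=d$. Let $W=\theta\{\mu(\beta)-\mu(\alpha)\}$. Then

$$W=w(d)+d-\Delta(\beta)\ge w(d),\qquad W\ge\theta\{\mu(\xi)-\mu(\alpha)\}\ge d.$$

With $\eta=d/W$, it follows that

$$\eta\le1,\qquad W\le1+c,\qquad d^2/W\le2/(Ln).$$

Choose $s<u<t$ so that $\theta\mu$ exceeds $\theta\mu(\alpha)$ at these points by $W/3$, $W/2$ and $2W/3$. As a function of $\theta\mu$, $\Delta$ is convex with slope $r/\theta-1$. Comparison with chords gives

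$$r\le\theta(1-\eta)\text{ on }[0,\alpha),\quad|r-\theta|\le3\theta\eta\text{ on }[s,t],\quad r\ge\theta(1+\eta)\text{ on }(\beta,\infty).\tag{6.1}$$

Let $F_+$ have failure rate $r_+=\max\{r,\lambda(s)+\theta\eta/2\}$ on $[s,\infty)$, and $r_+=r$ before $s$. Since $\theta\mu(s)\ge c/2$, we have $\lambda(s)\le\theta(1+2d/c)$. By (6.1), $r_+-r$ is at most $C\theta\eta$ on $[s,\beta]$ and at most $2\theta d/c$ beyond $\beta$. Thus (2.4) gives

$$D_\infty(F,F_+)\le C(\eta^2W+d^2)\le Cd^2/W.$$

Also

$$\theta(t-s)S(t)\le W/3\le\theta\int_t^\infty S\le(1+c)S(t),$$

so that $S_+\ge S/C$ on $[s,t]$. Since $\theta_+\le\lambda(s)$, for $a\ge u$ we have

$$\Delta_+(a)\ge\int_s^a(r_+-\theta_+)S_+\ge\frac{\theta\eta}2\int_s^uS_+\ge d/C.\tag{6.2}$$

Put $z=\theta(1-\eta/2)$. Let $F_-$ have failure rate $r_-=\min(r,z)$ on $[0,t]$, and $r_-=r$ after $t$. By (6.1) the rate is changed only on $[\alpha,t]$, and by at most $4\theta\eta$. Hence $D_\infty(F,F_-)\le Cd^2/W$. There is a point $t_0\le t$ such that $r_-=r$ before $t_0$ and $r_-=z$ on $(t_0,t)$. Therefore

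$$c+F_-(t)-z\mu_-(t)=c+F(t_0)-z\mu(t_0)\ge c\eta/2.$$

Dividing by $c+F_-(t)$ gives $1-z/\lambda_-(t)\ge\eta/C$, whence $\lambda_-(t)-z\ge\theta\eta/C$. Since $\theta_-\le\lambda_-(t)$ and $S_-\ge S$, for $a\le u$ we have

$$\Delta_-(a)\ge c+F_-(a)-\lambda_-(t)\mu_-(a)=\int_a^t\{\lambda_-(t)-r_-\}S_-\ge d/C.\tag{6.3}$$

Both $F_+$ and $F_-$ belong to $\mathscr F$. Choose $L$ so that both divergences are at most $1/(32n)$. By Pinsker's inequality, the laws of the sample under $F_+$ and $F_-$ then differ by at most $\frac14$ in total variation. So $P_+[\tilde A\ge u]+P_-[\tilde A<u]\ge\frac34$. The result follows from (6.2), (6.3) and $d\ge\delta(n)/L$. ∎

REMARK. The same pair $F_\pm$ serves for each of the first $n$ units. Every policy therefore has $R_n(F_+)+R_n(F_-)\ge n\delta_F(n)/C$. With the last example of Section 2, this shows that the minimax regret over $\mathscr F$ is of exact order $n^{1/2}$.

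**7. The price of censoring.** The preceding bound concerns a neighbourhood of $F$. We now ask whether a policy can do better at $F$ itself, for instance by exploiting smoothness or a parametric form.

THEOREM 7.1. *For every regular $F$ there is a $\kappa>0$, depending on $F$ and $c$, with the following property. Suppose that $1/\kappa\le\rho\le\kappa n^{1/3}$ and that a policy, which may depend on $n$ and $F$, has $R_n(F)\le\rho$. Then for some $G\in\mathscr F$,*

$$R_n(G)\ge\frac{\kappa n^{2/3}}\rho,\qquad\max_{i\le n}\frac{E_G\Delta_G(A_i)}{\delta_G(i)}\ge\frac{\kappa n^{1/3}}\rho.$$

PROOF. Here constants may depend on $F$, but not on $\kappa$ once it is small. Near $\xi$, the ratio $\{r(a)-\theta\}/(a-\xi)$ lies between two positive constants. On the whole half line, so does $\Delta(a)/\min\{(a-\xi)^2,1\}$.

Put $h=n^{-1/3}$ and $\ell=1/\rho$, so that $h\le\kappa\ell$ and $\ell\le\kappa$. Let $G$ have failure rate $r(\xi-h)$ on $[\xi-h,\xi+\ell)$ and $r$ elsewhere. Then $G\in\mathscr F$. By (2.4),

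$$D_a(F,G)\le C\big[h+\min\{(a-\xi)^+,\ell\}\big]^3\le C\{h^3+\ell\Delta(a)\}.$$

By the chain rule, the divergence between the laws of the whole history is

$$D=\sum_{i\le n}E_FD_{A_i}(F,G)\le C(nh^3+\ell\rho)\le C.$$

Let $H$ be the event that $A_i\le\xi+\ell/2$ for at least half of the indices $i\in(n/2,n]$. Markov's inequality gives $P_F[H^c]\le C\rho/(n\ell^2)\le C\kappa^3$. The Bretagnolle–Huber inequality [16, Lemma 2.6] gives $P_F[H^c]+P_G[H]\ge\frac12e^{-D}$. Hence $P_G[H]\ge1/C$ if $\kappa$ is small.

The function $c+G-\theta\mu_G$ equals $\Delta$ up to $\xi-h$. It falls by at most $Ch\ell$ on the modified interval, and is nondecreasing afterwards. Thus (2.3) and $\theta_G\le\lambda(\xi-h)$ give

$$\theta-Ch\ell\le\theta_G\le\theta+Ch^2.$$

For small $\kappa$ it follows that

$$r_G\le\theta_G-h/C\ \text{ before }\xi+\ell,\qquad r_G\ge\theta_G+h/C\ \text{ after }\xi+\ell.\tag{7.1}$$

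Integrating the first inequality, we find that $\Delta_G(a)\ge h\ell/C$ for $a\le\xi+\ell/2$. Therefore

$$\sum_{n/2<i\le n}E_G\Delta_G(A_i)\ge nh\ell/C=n^{2/3}/(C\rho).$$

By (7.1), the slope $1-\theta_G/r_G$ of $\Delta_G\circ G^{-1}$ is at least $h/C$ in absolute value. So $w_G(y)\le Cy/h$, and $\delta_G(i)\le C/(ih)\le Cn^{-2/3}$ for $i>n/2$. Both assertions follow. ∎

COROLLARY 7.2. *Let $F$ be regular.*

(i) *Every policy that satisfies the inequality of Theorem 5.2 with some constant has $\liminf n^{-1/3}R_n(F)>0$. In particular, the regret of $\pi^*$ at $F$ is of exact order $n^{1/3}$.*

(ii) *Let $0<\gamma\le\frac16$. Every sequence of policies with $\sup_{G\in\mathscr F}R_n(G)=O(n^{2/3-\gamma})$ has $\liminf n^{-\gamma}R_n(F)>0$.*

PROOF. Apply Theorem 7.1 with $\rho$ a sufficiently small multiple of $n^{1/3}$ in (i), and of $n^\gamma$ in (ii). ∎

REMARK. This obstruction is due to censoring. Fix $F$ and $0<\varepsilon<1$. Given $n$ complete lifetimes, carry out the construction of Section 3 with $K=\lceil n^\varepsilon\rceil$. Use the age $\xi_F$ if $\hat\Delta(\xi_F)\le\hat\delta$, and $b'$ otherwise. By Lemmas 4.2 and 4.3, the risk is $O(n^{-2})$ at $F$, and is $O(n^\varepsilon\delta_G(n))$ uniformly in $G\in\mathscr F$. So if every lifetime were revealed after use, bounded regret at $F$ would be compatible with regret $O(n^{1/2+\varepsilon})$ on all of $\mathscr F$.

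**8. Attainment of the exponents.** We show that any policy can be protected against the whole IFR class at nearly the price given by Corollary 7.2(ii). We now write $R_n(\pi,F)$ to display the policy.

Let $F_N$ be the empirical measure of $N\le n$ independent lifetimes, where $n\ge2$. Let $x=C_0\log n$, with $C_0$ a large absolute constant. With probability at least $1-n^{-3}$,

$$|F_N(I)^{1/2}-F(I)^{1/2}|\le(x/N)^{1/2}\quad\text{for all intervals }I.\tag{8.1}$$

To see this, apply Bernstein's inequality to the intervals whose end points are quantiles of $F$ of orders $l/N$. Any other interval is approximated from inside and outside by these, with an error of at most $2/N$ in probability.

THEOREM 8.1. *Let $0<\gamma\le\frac16$ and $\varepsilon>0$. For every horizon $n$ and every policy $\pi$, there is a policy $\pi'$ such that*

$$\sup_{F\in\mathscr F}R_n(\pi',F)\le Cn^{2/3-\gamma+\varepsilon},\tag{8.2}$$

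$$R_n(\pi',F)\le C_F\{R_n(\pi,F)+n^{\gamma+\varepsilon}\}\quad\text{for every regular }F.\tag{8.3}$$

*Here $C$ depends only on $c,\gamma,\varepsilon$, and $C_F$ depends only on these and $F$.*

PROOF. We may suppose that $\varepsilon\le\frac1{10}$ and that $n$ is large. Put $B=n^{2/3-\gamma+\varepsilon}$, so that $B\ge n^{1/2+\varepsilon}$. The policy has three phases.

*First phase.* Run $\pi_K$ with $K=\lceil n^\varepsilon\rceil$ through the first stage $k$ for which $64^k\ge n^{3\gamma}$. This uses at most $Cn^{1/2+\varepsilon}$ units. Let $b$ be the last entry at the end. By Lemma 4.2 with $q\ge2/\varepsilon$, all these stages are good with probability at least $1-C/n$. In that event Lemmas 5.1 and 4.3 give

$$b\ge\xi,\qquad\Delta(b_{j+1})\le2\delta(64^j)\quad(0\le j\le k),\tag{8.4}$$

where $b_{k+1}=b$. If $b=\infty$, go directly to the third phase.

*Second phase.* Start $\pi$ on new units, numbered $1,2,\dots$. Consider the grid points $t=bl/n$, $1\le l\le n$. After $j$ units, let $N=N_j(t)$ be the number for which $A_i\ge t$. Let $F_{t,N}$ be the empirical measure of their lifetimes, which is observed on $[0,t)$. Let $\mathscr C_j$ consist of those $G\in\mathscr F$ with $\xi_G\le b$ for which

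$$|F_{t,N}(I)^{1/2}-G(I)^{1/2}|\le(x/N)^{1/2}$$

for all grid points $t$ with $N\ge1$ and all intervals $I\subset[0,t)$. Put $\underline\theta_j=\inf\{\theta_G:G\in\mathscr C_j\}$, with the value 0 if $\mathscr C_j$ is empty. Raise an alarm at the first $j$ for which

$$\sum_{i\le j}(Y_i-\underline\theta_jT_i)>B.\tag{8.5}$$

*Third phase.* After an alarm, start $\pi^*$ afresh on the remaining units.

Each $A_i$ is chosen before $X_i$ is seen. So for fixed $t$, the lifetimes of the successive units with $A_i\ge t$ form an initial segment of an independent sample from $F$. Apply (8.1) for all $t$ and $N$, conditionally on the first phase. We obtain an event $\Omega$, of probability at least $1-C/n$, on which (8.4) holds and, if $b<\infty$, $F\in\mathscr C_j$ for all $j$.

We prove (8.2). The first phase contributes at most $CB$ to the regret, and the third at most $Cn^{1/2}$. By optional stopping, the second contributes the expectation of $\sum(Y_i-\theta T_i)$ over that phase. On $\Omega$ we have $\underline\theta_j\le\theta$, so this sum is at most $B+1+c$. Off $\Omega$ it is at most $n(1+c)$. This gives (8.2).

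Now let $F$ be regular, and let constants depend on $F$. By (8.4), the first phase contributes at most $CK\sum_{j\le k}4^j\le Cn^{\gamma+\varepsilon}$. Also $\xi\le b\le\xi+Cn^{-\gamma}$ on $\Omega$.

For the analysis, let $\pi$ continue for $n$ units regardless of an alarm. Put $Q=\sum_{i\le n}\Delta(A_i)$, so that $EQ=R_n(\pi,F)$. By (4.1), $\theta X_i$ has moments of all orders. Using Burkholder's and Markov's inequalities, we may remove a set of probability $C/n$ from $\Omega$ so that, on what remains,

$$\max_{i\le n}\theta T_i\le n^{\varepsilon/4},\qquad\max_{j\le n}\sum_{i\le j}\{Y_i-\theta T_i-\Delta(A_i)\}\le n^{1/2+\varepsilon/2}.\tag{8.6}$$

We claim that there is no alarm on $\Omega\cap\{Q\le n^{1/3}\}$.

An alarm at $j$ requires $(1+c)j>B$, so we need only consider $n^{1/2}\le j\le n$. Put $h=n^{1/6}j^{-1/2}$ and $y=(x/j)^{1/2}$. Then $j^{-1/3}\le h\le n^{-1/12}$. At least half of the first $j$ ages satisfy $\Delta(A_i)\le2h^2$. Hence there is a grid point $t\in[\xi-Ch,\xi]$ with $N_j(t)\ge j/2$.

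Let $G\in\mathscr C_j$. Since $F\in\mathscr C_j$ too, $|G(I)^{1/2}-F(I)^{1/2}|\le Cy$ for all intervals $I\subset[0,t)$. This has two consequences. First, $|G-F|\le Cy$ on $[0,t]$, and so $c+G-\theta\mu_G\ge-Cy$ there. Second, taking $I=(t-h,t)$,

$$r_G(t)\ge\frac{G(I)}{hS_G(t-h)}\ge\theta-C(h+yh^{-1/2})\ge\theta-Cx^{1/2}h.$$

By monotonicity this bound on $r_G$ persists beyond $t$. Therefore, on all of $[0,b]$,

$$c+G-\theta\mu_G\ge-\zeta,\qquad\zeta=Cx^{1/2}\{j^{-1/2}+h(h+n^{-\gamma})\}.$$

Since $\xi_G\le b$, (2.3) gives $\theta-\underline\theta_j\le\theta\zeta/c$. Moreover $j\zeta\le Cx^{1/2}n^{2/3-\gamma}$. By (8.6), the left side of (8.5) is at most

$$n^{1/3}+n^{1/2+\varepsilon/2}+Cx^{1/2}n^{2/3-\gamma+\varepsilon/4}.$$

This is less than $B$ for large $n$, which proves the claim.

The third phase is thus reached with probability at most $C/n+n^{-1/3}EQ$. If it is reached, it costs at most $Cn^{1/3}$ in expectation, by Theorem 5.2. The second phase costs at most $EQ$. This proves (8.3). ∎

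Taking for $\pi$ the constant age $\xi_F$ shows that the exponent in Corollary 7.2(ii) cannot be raised at any regular $F$. Our last result attains the exponent $\frac16$ at all sufficiently smooth regular distributions at once.

THEOREM 8.2. *For every $\varepsilon>0$ there are policies, one for each horizon $n$, such that*

$$\sup_{F\in\mathscr F}R_n(F)=O(n^{1/2+\varepsilon}),$$

*and $R_n(F)=O(n^{1/6+\varepsilon})$ at every regular $F$ whose failure rate has three continuous derivatives near $\xi$. Conversely, if $\varepsilon<\frac16$, any policies with the first property have $\liminf n^{-1/6+\varepsilon}R_n(F)>0$ at every regular $F$.*

PROOF. The converse is Corollary 7.2(ii). By Theorem 8.1 with $\gamma=\frac16$, it remains to find a policy $\pi$ with regret $O(n^{1/6+\varepsilon})$ at each of the smooth distributions. We use Newton's method for the equation $r=\lambda$, in the spirit of [9].

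Run the first phase above with $\gamma=\frac16$, and put $a_0=b$. At step $j\ge0$, run $N=N_j=2^j\lceil n^{1/2}\rceil$ new units with the age $a_j$. Put $h=a_jN^{-1/7}/3$ and $H_l=-\log\{1-F_N(a_j-lh)\}$ for $0\le l\le3$. Define

$$\tilde r=\frac{11H_0-18H_1+9H_2-2H_3}{6h},\qquad\tilde r'=\frac{H_0-2H_1+H_2}{h^2},\qquad\tilde\lambda=\frac{c+F_N(a_j)}{\mu_N(a_j)}.$$

Set $a_{j+1}=a_j-(\tilde r-\tilde\lambda)/\tilde r'$. If this is undefined or is not in $(0,\infty)$, keep $a_j$.

Write $e_j=a_j-\xi$. With probability at least $1-C/n$, we have $|e_0|\le Cn^{-1/6}$ and (8.1) holds at every completed step. On this event, while $e_j$ is small, each difference $H_l-H_{l+1}$ differs from the corresponding integral of $r$ by $O((xh/N)^{1/2})$. Taylor's theorem and $\lambda(a_j)=\theta+O(e_j^2)$ give

$$\tilde r-\tilde\lambda=r'(\xi)e_j+O(e_j^2+x^{1/2}N^{-3/7}),\qquad\tilde r'=r'(\xi)+O(|e_j|+x^{1/2}N^{-1/7}).$$

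For large $n$, induction shows that the errors remain small and that $|e_{j+1}|\le\frac12|e_j|+Cx^{1/2}N_j^{-3/7}$. Hence

$$|e_j|\le C\big(2^{-j}n^{-1/6}+x^{1/2}N_j^{-3/7}\big).$$

Every step begun before the horizon has $N_j\le2n$. These steps therefore contribute at most $C\sum_jN_je_j^2\le C(n^{1/6}+xn^{1/7})$ to the regret. The first phase contributes $O(n^{1/6+\varepsilon})$, and the exceptional event contributes $O(1)$. ∎
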